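# On an elementary proof of strong duality for composed convex problems under a Slater-type condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Wanka, Boţ and Vargyas proved strong duality between a finite-dimensional composed optimization problem and its Lagrange, Fenchel and Fenchel-Lagrange duals. Their theorem assumes convex data, componentwise increasing outer functions, and a Slater-type condition which allows affine constraints to be active. We prove it under the same hypotheses, including dual attainment when the primal value is finite. The proof consists of two applications of one multiplier theorem, which we establish by a short induction on the number of constraints. No separation theorem, theory of polyhedra or calculus of conjugate functions is used. Some special cases close the paper.

**Key words** Convex programming, Conjugate duality, Composed functions, Lagrange multipliers

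**AMS subject classification** 49N15, 52A41, 90C25

## 1 Introduction

Minimax problems, location problems and ordinary convex programs can all be written as the minimization of a composition $f\circ F$ under constraints $g\circ G\le 0$. For this model Wanka, Boţ and Vargyas [11] introduced three duals, of Lagrange, Fenchel and Fenchel-Lagrange type. Their main result, Theorem 5 in [11], assumes convexity, monotonicity of the outer functions and a generalized Slater condition. It states that the four optimal values agree and that, when this value is finite, each dual has a solution.

The proof in [11] imports three results: the formula for the conjugate of a sum (Theorem 16.4 in [10]), Kutateladze's formula for the conjugate of a composition [9], and the existence of Lagrange multipliers (Theorem 28.2 in [10]). Since affine constraints may be active at the Slater point, the last result is derived in [10] from a separation theorem for polyhedral sets (Theorems 20.2 and 21.2). Related composed problems are treated through Fenchel-Lagrange duality in [4] and [5]. Burke, Hoheisel and Nguyen [6] give a short derivation of the composition formula, which starts from the formula for sums. Basu, Martin and Ryan [3] obtain multipliers by Fourier-Motzkin elimination, but their version of Slater's theorem requires all inequalities to be strict at the Slater point.

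Our purpose is to prove the theorem of [11] directly from the definition of convexity and the existence of suprema in $\mathbb R$. There are two simplifications. First, multipliers are constructed one at a time, each as a supremum of quotients, and the same computation handles strict constraints and active affine ones. Second, the variables of the Fenchel-Lagrange dual are themselves obtained as multipliers, so both conjugate formulas become unnecessary.

The ingredients have earlier sources. The comparison of quotients is the one-dimensional extension step of the Hahn-Banach theorem, which goes back to Helly [7]. Either discarding an inequality or passing to its hyperplane is the pattern of inductive proofs of the linear Farkas lemma, such as Bartl's [1], [2]. An induction on affine constraints also occurs, after a separation argument, in the proof of the convex Farkas lemma in [8]. Duplicating a variable and replacing an inner function by a new variable are standard devices (for the latter compare [5] and [6]). The duality statements below are known. Our contribution is the combination of these ideas into a short proof of the main theorem which quotes no result.

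Section 2 contains the definitions and the multiplier theorem. Section 3 recalls the problem and its duals. Section 4 compares the duals and ends with the strong duality theorem, and section 5 treats special cases.

## 2 Preliminaries

Inequalities between vectors are understood componentwise, and $e$ denotes a vector of ones of the appropriate size. A function on $C\subseteq\mathbb R^d$ is called affine if it is the restriction of an affine function on $\mathbb R^d$. For $\varphi:C\to\mathbb R$ we write
$$\varphi_C^*(p)=\sup_{x\in C}\{p^Tx-\varphi(x)\},$$
omitting the subscript when $C=\mathbb R^d$.

**Definition 1** *A point $x'$ of a convex set $C$ is an inner point of $C$ if for each $x\in C$ there is an $\varepsilon>0$ with $x'+\varepsilon(x'-x)\in C$.*

By convexity every smaller positive $\varepsilon$ then works too. Each point $x'$ of the relative interior $ri(C)$ is an inner point, because $x'+\varepsilon(x'-x)$ lies in the affine hull of $C$ and tends to $x'$ as $\varepsilon\to0$.

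**Definition 2** *A function $f:\mathbb R^m\to\mathbb R$ is componentwise increasing if $y\le y'$ implies $f(y)\le f(y')$.*

**Proposition 1** *Let $X$ be convex, let $F:X\to\mathbb R^m$ have convex components, and let $f:\mathbb R^m\to\mathbb R$ be convex and componentwise increasing. Then $f\circ F$ is convex.*

*Proof* For $x,w\in X$ and $\lambda\in[0,1]$,
$$f(F(\lambda x+(1-\lambda)w))\le f(\lambda F(x)+(1-\lambda)F(w))\le\lambda f(F(x))+(1-\lambda)f(F(w)).\qquad\square$$

The next statement is a form of Theorem 28.2 in [10]. We prove it from the definitions.

**Theorem 1** *Let $C\subseteq\mathbb R^d$ be a convex set with an inner point $x'$, let $\varphi,h_1,\dots,h_r:C\to\mathbb R$ be convex, and let $\alpha\in\mathbb R$. Assume that for each $i$ either $h_i(x')<0$, or $h_i(x')=0$ and $h_i$ is affine. If $\varphi\ge\alpha$ on $\{x\in C: h_i(x)\le0,\ i=1,\dots,r\}$, then there are $t_1,\dots,t_r\ge0$ such that*
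$$\varphi(x)+\sum_{i=1}^r t_ih_i(x)\ge\alpha\quad\text{for all }x\in C.$$

*Proof* Subtracting $\alpha$ from $\varphi$, we may take $\alpha=0$. We use induction on $r$, for all sets and functions at once. The case $r=0$ is trivial.

Let $r\ge1$ and $h:=h_r$. If the first $r-1$ constraints already imply $\varphi\ge0$, apply the induction hypothesis and put $t_r=0$. Otherwise there is a point $b_0\in C$ with
$$\varphi(b_0)<0,\qquad h_i(b_0)\le0\ \ (i<r),\qquad\text{and therefore}\quad h(b_0)>0.\tag{1}$$

*The first $r-1$ multipliers.* Consider the convex set
$$C_0:=\begin{cases}\{x\in C:h(x)\le0\},&\text{if }h(x')<0,\\ \{x\in C:h(x)=0\},&\text{if }h(x')=0.\end{cases}$$
It has $x'$ as an inner point. Indeed, let $x\in C_0$ and choose $\varepsilon>0$ with $u:=x'+\varepsilon(x'-x)\in C$. In the first case $h((1-\lambda)x'+\lambda u)\le(1-\lambda)h(x')+\lambda h(u)<0$ for small $\lambda>0$. In the second case $h$ is affine, so $h(u)=0$.

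The induction hypothesis, applied on $C_0$, gives $t_1,\dots,t_{r-1}\ge0$ such that
$$\psi:=\varphi+\sum_{i<r}t_ih_i\ge0\quad\text{on }C_0.$$
The function $\psi$ is convex on all of $C$, and $\psi(b_0)<0$ by (1).

*The last multiplier.* The function $h$ takes a negative value on $C$: at $x'$ in the first case, and at $x'+\varepsilon(x'-b_0)$, for small $\varepsilon>0$, in the second. For any $a,b\in C$ with $h(a)<0<h(b)$, the convex combination
$$c:=\frac{h(b)\,a-h(a)\,b}{h(b)-h(a)}$$
satisfies $h(c)\le0$, with equality if $h$ is affine. Thus $c\in C_0$ and $\psi(c)\ge0$. Convexity of $\psi$ yields $h(b)\psi(a)-h(a)\psi(b)\ge0$, that is,
$$-\frac{\psi(b)}{h(b)}\le-\frac{\psi(a)}{h(a)}.\tag{2}$$
Let $t_r$ be the supremum of the left-hand side over all $b\in C$ with $h(b)>0$. It is finite by (2), and the choice $b=b_0$ shows that it is positive. Since $t_r$ lies between the two sides of (2) for all such $a$ and $b$, we have $\psi+t_rh\ge0$ wherever $h\ne0$. The same holds at the zeros of $h$, because they belong to $C_0$. $\square$

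## 3 The composed problem and its three duals

Let $X\subseteq\mathbb R^n$ be nonempty, and let $F:X\to\mathbb R^m$, $G:X\to\mathbb R^l$, $f:\mathbb R^m\to\mathbb R$ and $g:\mathbb R^l\to\mathbb R^k$. The primal problem is
$$(P)\qquad\inf_{x\in\mathcal A}f(F(x)),\qquad\mathcal A=\{x\in X:g(G(x))\le0\}.$$
As in [11], $\mathcal A$ is assumed nonempty, and $v(\cdot)$ denotes the optimal value of a problem.

The Lagrange dual $(D_L)$, the Fenchel dual $(D_F)$ and the Fenchel-Lagrange dual $(D_{FL})$ ask for the suprema of
$$\begin{aligned}
d_L(t)&=\inf_{x\in X}\{f(F(x))+t^Tg(G(x))\},\\
d_F(p,q)&=-f^*(q)-(q^TF)_X^*(p)+\inf_{x\in\mathcal A}p^Tx,\\
d_{FL}(p,q,q',t)&=-f^*(q)-(t^Tg)^*(q')-(q^TF)_X^*(p)-(q'^TG)_X^*(-p),
\end{aligned}$$
respectively, where $p\in\mathbb R^n$, $q\in\mathbb R^m$, $q'\in\mathbb R^l$ and $t\in\mathbb R^k_+$.

Each term of $d_F$ and $d_{FL}$, taken with its sign, is the infimum of a real-valued function over a nonempty set, and so lies in $[-\infty,+\infty)$. Giving each infimum its own variable and putting $Z:=X\times X\times\mathbb R^m\times\mathbb R^l$, we obtain
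$$d_{FL}(p,q,q',t)=\inf_{(x,w,y,z)\in Z}\big\{f(y)+t^Tg(z)+q^T(F(x)-y)+q'^T(G(w)-z)+p^T(w-x)\big\}\tag{3}$$
and
$$d_F(p,q)=\inf_{x\in X,\ w\in\mathcal A,\ y\in\mathbb R^m}\big\{f(y)+q^T(F(x)-y)+p^T(w-x)\big\}.\tag{4}$$

## 4 The relations between the optimal values

### 4.1 The general case

The following inequalities need no convexity.

**Proposition 2** *For all $p,q,q'$ and all $t\ge0$,*
$$d_{FL}(p,q,q',t)\le d_L(t)\le v(P)\qquad\text{and}\qquad d_{FL}(p,q,q',t)\le d_F(p,q)\le v(P).$$

*Proof* Restricting (3) to $w=x$, $y=F(x)$, $z=G(x)$ gives $d_{FL}\le d_L$. Since $t^Tg(G(\cdot))\le0$ on $\mathcal A$, we have $d_L\le v(P)$. For the same reason, restricting (3) to $w\in\mathcal A$, $z=G(w)$ gives $d_{FL}\le d_F$. Restricting (4) to $x=w$, $y=F(w)$ gives $d_F\le v(P)$. $\square$

### 4.2 The equivalence of $(D_L)$ and $(D_{FL})$

The convexity hypotheses of [11] are the following.

$(H)$ The set $X$ and the functions $F_1,\dots,F_m,G_1,\dots,G_l$ are convex. The functions $f,g_1,\dots,g_k$ are convex and componentwise increasing.

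**Theorem 2** *Assume that $(H)$ holds and that $X$ has an inner point $x'$. Then for every $t\in\mathbb R^k_+$ there are $p\in\mathbb R^n$, $q\in\mathbb R^m_+$ and $q'\in\mathbb R^l_+$ with*
$$d_{FL}(p,q,q',t)=d_L(t).$$

*Proof* By Proposition 2 only "$\ge$" is needed, so we may assume that $d_L(t)$ is finite. On $Z$ consider the convex function $\varphi(x,w,y,z):=f(y)+t^Tg(z)$ and the convex constraints
$$F(x)-y\le0,\qquad G(w)-z\le0,\qquad w-x\le0,\qquad x-w\le0.$$
These constraints force $w=x$ and, by monotonicity,
$$\varphi(x,w,y,z)\ge f(F(x))+t^Tg(G(x))\ge d_L(t).$$
The point $(x',x',F(x')+e,G(x')+e)$ is an inner point of $Z$. At this point the first two groups of constraints are strict, while the last two, which are affine, hold with equality. Theorem 1, with $\alpha=d_L(t)$, provides nonnegative multiplier vectors $q,q',p^1,p^2$ for the four groups. With $p:=p^1-p^2$, its conclusion says that the expression in braces in (3) is at least $d_L(t)$ throughout $Z$. $\square$

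*Remark 1* A nonempty convex subset of $\mathbb R^n$ has nonempty relative interior (Theorem 6.2 in [10]). Hence $(H)$ alone implies $v(D_L)=v(D_{FL})$, which is Theorem 3 in [11]. The next subsection does not need this fact, since the constraint qualification supplies an inner point.

### 4.3 Strong duality for the three duals

Let $L$ be the set of indices $i$ for which $g_i\circ G$ is affine on $X$, and let $N:=\{1,\dots,k\}\setminus L$. The constraint qualification of [11] is
$$(CQ)\qquad\exists\,x'\in ri(X):\quad g_i(G(x'))\le0\ \ (i\in L),\qquad g_i(G(x'))<0\ \ (i\in N).$$

**Theorem 3** (Theorem 5 in [11]) *Assume $(H)$ and $(CQ)$. Then*
$$v(P)=v(D_L)=v(D_F)=v(D_{FL}).$$
*If $v(P)>-\infty$, each of the three duals has an optimal solution.*

*Proof* If $v(P)=-\infty$, Proposition 2 gives the equalities. Otherwise $v(P)$ is finite, as $\mathcal A\ne\emptyset$. By Proposition 1 and $(CQ)$, Theorem 1 applies with $C=X$, $\varphi=f\circ F$, $h_i=g_i\circ G$ and $\alpha=v(P)$. It gives $t\ge0$ with $d_L(t)\ge v(P)$. Theorem 2 then gives $p,q,q'$ with $d_{FL}(p,q,q',t)\ge v(P)$. At this point all inequalities in Proposition 2 must be equalities:
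$$d_{FL}(p,q,q',t)=d_L(t)=d_F(p,q)=v(P).$$
By the same proposition no dual objective value exceeds $v(P)$. Hence $t$, $(p,q)$ and $(p,q,q',t)$ solve $(D_L)$, $(D_F)$ and $(D_{FL})$, respectively. $\square$

*Remark 2* Theorem 1 is applied twice because $(CQ)$ concerns the compositions $g_i\circ G$, which can be affine when $g_i$ is not. For $X=\mathbb R$, $G=0$ and $g(z)=\max\{z,0\}$, condition $(CQ)$ holds, although $g$ is neither affine nor anywhere negative. So one cannot simply add $g(z)\le0$ to the constraints on $Z$ and apply Theorem 1 once.

## 5 Special cases

### 5.1 Linear objectives and the equivalence of $(D_F)$ and $(D_{FL})$

The following result is a step towards strong duality in [11]. Here it follows from the case of a linear objective.

**Theorem 4** (Theorem 4 in [11]) *Let $X$ and $G_1,\dots,G_l$ be convex, let $g_1,\dots,g_k$ be convex and componentwise increasing, and assume $(CQ)$. Then $v(D_F)=v(D_{FL})$ for arbitrary $f$ and $F$.*

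*Proof* Fix $p,q$ and put $\beta:=\inf_{x\in\mathcal A}p^Tx$. By Proposition 2 it suffices to find $q'$ and $t\ge0$ with $d_{FL}(p,q,q',t)\ge d_F(p,q)$. This is trivial if $\beta=-\infty$.

Otherwise apply Theorem 3 to the problem of minimizing $p^Tx$ over $\mathcal A$, with the identity of $\mathbb R$ as outer objective function. Let $q',t$ be the last two components of a solution of its Fenchel-Lagrange dual. Taking $x=w$ and $y=p^Tw$ in formula (3) for that problem gives
$$p^Tw+t^Tg(z)+q'^T(G(w)-z)\ge\beta\quad\text{for all }w\in X,\ z\in\mathbb R^l.$$
Thus $-(t^Tg)^*(q')-(q'^TG)_X^*(-p)\ge\beta$. Adding $-f^*(q)-(q^TF)_X^*(p)$ to both sides completes the proof. $\square$

### 5.2 The ordinary convex problem with inequality constraints

Take $m=1$ and $l=k$, and let $f$ and $g$ be identity maps. Then $f^*(q)$ and $(t^Tg)^*(q')$ vanish for $q=1$ and $q'=t$, respectively, and equal $+\infty$ otherwise. If $X,F,G_1,\dots,G_k$ are convex, $(CQ)$ holds and the primal value is finite, Theorem 3 gives
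$$\inf_{x\in X,\ G(x)\le0}F(x)=\max_{p\in\mathbb R^n,\ t\in\mathbb R^k_+}\Big\{-F_X^*(p)+\inf_{x\in X}\{p^Tx+t^TG(x)\}\Big\}.$$
The Lagrange and Fenchel duals attain the same value (cf. Theorem 8 in [11]).

### 5.3 The composed problem with no inequality constraints

Take $g=0$ and $G=0$, and assume $(H)$. Then $(CQ)$ reduces to $ri(X)\ne\emptyset$, which holds by Remark 1. Moreover $d_{FL}=-\infty$ unless $q'=0$. Theorem 3 becomes
$$\inf_{x\in X}f(F(x))=\sup_{p\in\mathbb R^n,\ q\in\mathbb R^m}\Big\{-f^*(q)-(q^TF)_X^*(p)+\inf_{x\in X}p^Tx\Big\},$$
and the supremum is attained when the left-hand side is finite (cf. Theorem 9 in [11]).
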